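\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lgrthm}[thrm]{Algorithm}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{ssmptn}[thrm]{Assumption}
\newtheorem{xmpl}[thrm]{Example}
\newtheorem{prblm}[thrm]{Problem}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Gbb}{\mathbb{G}}
\newcommand{\Vbb}{\mathbb{V}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Adv}{\operatorname{Advance}}

\title{\LARGE\bf Bounded Acceleration Shortest Paths with minimum speeds and
forced accelerations: an approximation scheme and a complexity dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bounded Acceleration Shortest Path (BASP) problem asks for a minimum-time
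route in a graph, possibly with repeated arcs, under arc-dependent bounds on
speed and acceleration. We allow positive minimum speeds, prescribed initial and
final speeds, and acceleration intervals that do not contain zero. For piecewise
constant rational data, we give a deterministic algorithm that decides
feasibility and returns, in compressed form, a solution that meets every
constraint exactly and is within a factor $1+\varepsilon$ of the optimum. Its
running time is polynomial in the input size, in $1/\varepsilon$, and in a
parameter $\kappa$ that compares forced speed changes with the available control.
We have $\kappa=0$ if the vehicle can hold its speed on every arc, and also if
gravity on arbitrarily steep terrain is added to such a model. When the
acceleration intervals come from a fixed finite list, we obtain a dichotomy:
there is a fully polynomial-time approximation scheme if no interval is a single
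nonzero value, and otherwise even feasibility is NP-hard.
\end{abstract}

\section{Introduction}

This work studies how well minimum-time routes can be approximated when the
vehicle is not free to slow down. The setting is the Bounded Acceleration
Shortest Path (BASP) problem of Ardizzoni, Consolini, Laurini and
Locatelli~\cite{BASP}. Each arc of a directed graph carries lower and upper bounds
on the squared speed $w$ and on its derivative $w'$ with respect to arc-length.
One has to choose both a path and a speed profile along it. The problem is
NP-hard~\cite{BASP}, so it is natural to ask for a fully polynomial-time
approximation scheme (FPTAS).

Suppose that minimum speeds are zero, that the motion is from rest to rest, and
that constant speed is always allowed. Then a feasible profile remains feasible
when it is scaled down, which leaves room for rounding speeds. A small scenario
shows what is lost without these hypotheses. The vehicle leaves node $A$ with
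$w=1$, travels an arc $AB$ of integer length $r$ with $|w'|\le1$, and then enters
an arc $BC$ that requires $w\ge r+1$. Only full acceleration is feasible. Rounding
speeds down may lose this route, and rounding them up may accept a slightly
shorter, infeasible one. Next, give $AB$ unit length and add a unit loop at $B$
with the same bounds. Every feasible path now has more than $r$ arcs, a number
exponential in the input size. Finally, on a steep climb the speed may be forced
to decrease. If $w'$ is prescribed on each arc, the speed acts as a counter, and
feasibility becomes PSPACE-complete.

We show that the first two difficulties can be overcome, and that the third one
can be overcome too if the vehicle retains some control. The squared speeds that
can be reached along a path form an interval. This interval cannot drift away
from the speed bounds without becoming proportionally wider. Therefore, a small
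set of speeds meets the intervals of \emph{all} paths. We use these speeds as
addresses under which intervals are stored and merged. The endpoints of the
intervals are never rounded.

{\bf Statement of contribution.}
We call G-BASP the version of BASP in which the acceleration bounds have
arbitrary signs. Definition~\ref{def_drift} associates a \emph{drift number}
$\kappa$ with each instance. For piecewise constant rational data, we prove the
following.
\begin{itemize}
\item Theorem~\ref{thm_main} gives an exactly feasible
$(1+\varepsilon)$-approximation in time polynomial in the input size, $\kappa$ and
$1/\varepsilon$. The model of~\cite{BASP} has $\kappa=0$, so it admits an FPTAS
with its minimum speeds and boundary conditions included. The theorem also covers
other position-dependent bounds, given the single-arc data of
Assumption~\ref{ass_data}.
\item Theorem~\ref{thm_dich} determines, assuming $\mathrm P\ne\mathrm{NP}$, all
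finite lists of acceleration intervals for which an FPTAS exists.
\item Proposition~\ref{prop_lower} excludes, for every $\delta>0$, a dependence
$\kappa^{1-\delta}$ under the Strong Exponential Time Hypothesis, and a running
time $O(|\Ebb|^{2-\delta})$ under the $k$-Cycle Hypothesis.
\end{itemize}

\subsection{Problem motivation}
Many vehicles have a minimum speed or cannot always keep their current one. An
automated guided vehicle may have to match the speed of a conveyor. A fixed-wing
aircraft must stay above its stall speed. A heavy train loses speed on a steep
grade or on an unpowered section, and can cross it only by entering fast enough.
In such cases the route determines whether any speed profile exists. A plan that
slightly violates a bound need not be close to any feasible plan, so we ask for
exact feasibility and approximate only the travel time.

\subsection{Related works}
Besides NP-hardness, \cite{BASP} gives a pseudo-polynomial algorithm for uniform
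acceleration bounds and integer lengths. It also gives an exact algorithm whose
exponent grows with the number of arcs needed to reach the speed bound and stop
again (see also~\cite{TAC}). The approximation algorithm of~\cite{COAP}
discretizes the speed and is polynomial in $1/\varepsilon$ and in the values of
the data. We know of no earlier FPTAS that respects positive minimum speeds or
forced accelerations.

On a fixed path, the lattice structure of feasible profiles is studied
in~\cite{Lattice}. Intervals of reachable speeds are propagated along paths in the
robot motion planner of~\cite{AVP}.

The closest results on feasibility come from verification. Blondin et
al.~\cite{Blondin} decide reachability in polynomial time for one-counter automata
with interval guards in which each update may be scaled by any factor in $(0,1]$.
They also bound the number of intervals in the reachable sets. Feasibility for
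$\kappa=0$ is essentially their result. If updates cannot be scaled, reachability
is PSPACE-complete~\cite{FJ}. The drift number interpolates between these two
cases, and we optimize a cost as well. The idea of counting threshold crossings
of intervals, and accelerating the computation between them, is used for problems
without costs in~\cite{SuWagner,LerouxSutre}.

Rounding a cost while keeping a resource exact is classical for restricted
shortest paths~\cite{Hassin}, which can now be approximated in near-linear
time~\cite{Ashvinkumar}. It is applied to battery constraints in~\cite{Schwan}, in
a setting where optimal paths have fewer than $|\Vbb|$ arcs. In those problems,
more remaining resource is always better, whereas here a speed can be too high as
well as too low. We also use two standard tools: step approximations of monotone
functions~\cite{Halman} and repeated squaring with rounded costs, as
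in~\cite{Zwick}.

\section{Notation}
We consider directed graphs $\Gbb=(\Vbb,\Ebb)$ in which loops and parallel arcs
are allowed. Both can be removed by subdivision. A path is a finite sequence of
consecutive arcs and, as in~\cite{BASP}, it may repeat nodes and arcs. A
\emph{compressed path} is a list of definitions, each of which is an empty path, a
single arc, or the concatenation of two earlier definitions. It represents the
last path in the list.

The symbols $\wedge$ and $\vee$ denote minimum and maximum, pointwise for
functions. The \emph{dilation} of an interval $X=[x^-,x^+]$ by an integer
$\kappa\ge0$ is
\[
X^{[\kappa]}=\bigl[x^--\kappa(x^+-x^-),\;x^++\kappa(x^+-x^-)\bigr].
\]
Writing $X+Y$ for the set of sums, we have
\begin{equation}\label{eq_dil}
(X+Y)^{[\kappa]}=X^{[\kappa]}+Y^{[\kappa]}.
\end{equation}

Numbers are encoded in binary and running times count bit operations. An FPTAS
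recognizes infeasible instances, returns on all others a feasible solution of
value at most $(1+\varepsilon)\OPT$, and runs in time polynomial in the input size
and $1/\varepsilon$. Paths are returned in compressed form, since they may have
exponentially many arcs.

\section{Problem formulation}
We first describe the motion on one arc, and then add the choice of the path.

\subsection{Speed planning along an assigned arc}
An arc $\theta$ has a length $\ell>0$ and bounded measurable functions
$0\le\mu^-\le\mu^+$ and $\alpha^-\le\alpha^+$ on $[0,\ell]$. A \emph{profile} on
$\theta$ is a Lipschitz function $w$ such that
\[
\mu^-\le w\le\mu^+\ \text{ everywhere},\qquad
\alpha^-\le w'\le\alpha^+\ \text{ almost everywhere}.
\]
Its travel time is $\int_0^\ell w^{-1/2}$, possibly $+\infty$. The model
of~\cite{BASP} has the additional \emph{sign condition}
$\alpha^-\le0\le\alpha^+$, which we do not impose.

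Let $I_\theta$ and $J_\theta$ be the sets of initial and final values of the
profiles on $\theta$, and let
\[
D_\theta=[d^-_\theta,d^+_\theta],\qquad d^\pm_\theta=\int_0^\ell\alpha^\pm .
\]
A pair $(x,y)$ is a \emph{transition} of $\theta$ if
\begin{equation}\label{eq_trans}
x\in I_\theta,\qquad y\in J_\theta,\qquad y-x\in D_\theta .
\end{equation}

\begin{prpstn}\label{prop_arc}
If $\theta$ admits a profile, the following properties hold.
\begin{itemize}
\item[i)] $I_\theta$ and $J_\theta$ are compact intervals. A profile from $x$ to
$y$ exists if and only if $(x,y)$ is a transition.
\item[ii)] For $x\in I_\theta$ there is a greatest profile $F_x$ with initial
value $x$, and for $y\in J_\theta$ there is a greatest profile $B_y$ with final
value $y$. They are nondecreasing in $x$ and $y$. The minimum time of a transition
is
\begin{equation}\label{eq_T}
T_\theta(x,y)=\int_0^\ell F_x^{-1/2}\vee B_y^{-1/2}.
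\end{equation}
\end{itemize}
\end{prpstn}
\begin{proof}
See Appendix~\ref{app_arc}.
\end{proof}

\subsection{The general Bounded Acceleration Shortest Path problem}
A profile on a path consists of one profile for each of its arcs, with matching
values at the intermediate nodes.

\begin{prblm}[G-BASP]
Given $\Gbb$, the bounds on its arcs, nodes $s,f$ and compact intervals
$W_s,W_f$, find a path from $s$ to $f$ and a profile on it, with initial value in
$W_s$ and final value in $W_f$, that minimize the travel time.
\end{prblm}

We denote the optimal value by $\OPT$ and call the instance \emph{feasible} if
$\OPT<+\infty$. We exclude the trivial case in which $s=f$ and
$W_s\cap W_f\ne\emptyset$. The algorithm accesses the bounds only through the
following data.

\begin{ssmptn}\label{ass_data}
The input contains an integer $U\ge2$ with these properties.
\begin{itemize}
\item[i)] Every arc admits a profile. The endpoints of $W_s$, $W_f$ and of all
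$I_\theta,J_\theta,D_\theta$ are given integers of absolute value at most $U$.
\item[ii)] The time $T=T_\theta(x,y)$ of an integer transition is either $+\infty$
or in $[1/U,U]$. Given $\eta\in(0,1]$, a deterministic subroutine recognizes the
first case and otherwise returns a rational number in $[T,(1+\eta)T]$. It runs in
time polynomial in the input size and $1/\eta$.
\end{itemize}
\end{ssmptn}

We call an instance \emph{rational} if the bounds are constant on each arc and all
data are rational. Piecewise constant rational data are put in this form by
turning the breakpoints into nodes.

\begin{prpstn}\label{prop_rational}
A rational instance satisfies Assumption~\ref{ass_data} after deleting the arcs
without profiles and changing the unit of time. This takes polynomial time.
\end{prpstn}
\begin{proof}
See Appendix~\ref{app_rational}.
\end{proof}

\begin{dfntn}\label{def_drift}
The \emph{drift number} of an instance is the least integer $\kappa\ge0$ for which
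some $h:\Vbb\to\mathbb R$ satisfies
\begin{equation}\label{eq_h}
h(u)-h(v)\in D_\theta^{[\kappa]}\qquad\text{for every arc $\theta$ from $u$ to $v$}.
\end{equation}
It is $+\infty$ if there is no such integer.
\end{dfntn}

The drift number does not depend on the speed bounds or on the units.

\begin{xmpl}\label{ex_drift}
\hfill
\begin{itemize}
\item[i)] Under the sign condition, $h=0$ shows that $\kappa=0$.
\item[ii)] Let $\zeta$ be the altitude and $g$ the gravitational acceleration.
Suppose that $\alpha^\pm=a^\pm-2g\zeta'$, where $a^-\le0\le a^+$ describe brakes
and engine. Then $h=2g\zeta$ shows that $\kappa=0$, however steep the slopes are.
\item[iii)] Suppose that the bounds are constant on each arc and that, for some
$\rho>0$, they satisfy $\alpha^+-\alpha^-\ge\rho\,(|\alpha^-|\wedge|\alpha^+|)$.
Then $h=0$ shows that $\kappa\le\lceil1/\rho\rceil$.
\end{itemize}
\end{xmpl}

\section{Complexity}
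The following is the main result. It is proved in Sections~\ref{sec_systems}
and~\ref{sec_alg}.

\begin{thrm}\label{thm_main}
Consider G-BASP instances that are rational or satisfy
Assumption~\ref{ass_data}, and whose drift number $\kappa$ is finite. There is a
deterministic algorithm that, given $\varepsilon\in(0,1]$, decides feasibility
and, on a feasible instance, returns a compressed path and a profile that satisfy
all constraints and have travel time at most $(1+\varepsilon)\OPT$. Its running
time is polynomial in the input size, $\kappa$ and $1/\varepsilon$.

In particular, it is an FPTAS for rational instances with the sign condition, for
arbitrary minimum speeds and boundary conditions.
\end{thrm}

The profile is specified by its values at the nodes of the path, with
$F_x\wedge B_y$ between consecutive values $x,y$. Any arc of the path and the
values at its ends can be recovered from its index in polynomial time.

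The next result shows that, for a fixed list of acceleration intervals, the only
obstacle to an FPTAS is an arc on which the speed changes with no control at all.

\begin{thrm}\label{thm_dich}
Fix a nonempty finite set $\mathcal A$ of compact intervals with rational
endpoints. Consider the rational instances in which
$[\alpha^-,\alpha^+]\in\mathcal A$ on every arc.
\begin{itemize}
\item[i)] If no member of $\mathcal A$ is a single nonzero value, there is an
FPTAS.
\item[ii)] Otherwise, deciding feasibility is NP-hard.
\item[iii)] If $\mathcal A$ contains both a positive and a negative singleton,
deciding feasibility is PSPACE-complete.
\end{itemize}
\end{thrm}
\begin{proof}
In case i), Example~\ref{ex_drift}~iii) applies with a constant $\rho$ that
depends only on $\mathcal A$. The claim then follows from
Theorem~\ref{thm_main}. For ii), and for iii), which is a translation
of~\cite{FJ}, see Appendix~\ref{app_dich}.
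\end{proof}

There are also limits on the running time. We write SETH for the Strong
Exponential Time Hypothesis. The $k$-Cycle Hypothesis~\cite{Ancona} states that
for every $\delta>0$ there is a $k$ such that no algorithm, even randomized,
detects a cycle of $k$ arcs in directed graphs with $m$ arcs in time
$O(m^{2-\delta})$.

\begin{prpstn}\label{prop_lower}
Let $0<\delta<1$.
\begin{itemize}
\item[i)] Under SETH, feasibility of rational instances with finite $\kappa$
cannot be decided in time $(\kappa+1)^{1-\delta}$ times a polynomial in the input
size.
\item[ii)] Under the $k$-Cycle Hypothesis, feasibility cannot be decided in time
$O(|\Ebb|^{2-\delta})$, even for acyclic instances with unit lengths,
$\alpha^\pm=\pm1$ and polynomially bounded integer speed bounds.
\end{itemize}
\end{prpstn}
\begin{proof}
See Appendix~\ref{app_lower}.
\end{proof}

\section{Interval systems}\label{sec_systems}
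In this section and the next, the intervals of an interval system and those
computed from them are sets of consecutive integers.

An \emph{interval system} is a directed graph $(\Vbb,\Ebb')$ with nodes $s,f$ and
intervals $W_s,W_f$. Each arc $e$ has nonempty intervals $I_e$, $J_e$,
$D_e=[d_e^-,d_e^+]$ and a rational cost $c_e>0$. Its transitions are the integer
pairs defined as in~\eqref{eq_trans}. A \emph{state} is a pair
$(v,x)\in\Vbb\times\mathbb Z$. A \emph{run} is a path with an integer at each
position, such that consecutive integers form a transition of the arc between
them. Its cost is the sum of the arc costs. A \emph{solution} is a run from
$\{s\}\times W_s$ to $\{f\}\times W_f$.

The values reached from an interval $X$ through $e$ form the interval
\[
\Pi_e(X)=\bigl((X\cap I_e)+D_e\bigr)\cap J_e .
\]
For a path $p$, we define $\Pi_p$ by composition. Set
\[
z_e^+=(\max I_e+d_e^+)\wedge\max J_e,\qquad
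z_e^-=(\min I_e+d_e^-)\vee\min J_e .
\]
Whenever $\Pi_e(X)$ is nonempty,
\begin{equation}\label{eq_ends}
\Pi_e(X)=\bigl[(\min X+d_e^-)\vee z_e^-,\ (\max X+d_e^+)\wedge z_e^+\bigr].
\end{equation}

\subsection{Reduction to constant costs}
We make the cost of an arc independent of the speed by replacing the arc with
several copies. Every integer transition of finite time is kept.

\begin{prpstn}\label{prop_system}
Let Assumption~\ref{ass_data} hold and let $0<\eta\le1/20$. In time polynomial in
the input size and $1/\eta$, one can build an interval system whose arcs are
copies $e$ of arcs $\theta\in\Ebb$, with $D_e=D_\theta\cap\mathbb Z$ and
$c_e\ge1/U$, such that:
\begin{itemize}
\item[i)] every solution gives a solution of G-BASP with the same node values,
whose travel time is at most its cost;
\item[ii)] if $\OPT<+\infty$, some solution has cost at most
$(1+\eta)^5\OPT\le2|\Vbb|U(U+1)$.
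\end{itemize}
\end{prpstn}
\begin{proof}
Take a solution of G-BASP and round up its values at all nodes. This
preserves~\eqref{eq_trans} and the boundary conditions, since all endpoints are
integers. By Proposition~\ref{prop_arc}~ii), the minimum time of each transition
does not increase. We may also delete the part between two occurrences of the same
state. Hence a finite optimum is attained with integer node values on a path of
fewer than $|\Vbb|(U+1)$ arcs, and $\OPT\le|\Vbb|U(U+1)$.

Fix $\theta$, and put $\varphi(x)=\int F_x^{-1/2}$ and $\psi(y)=\int B_y^{-1/2}$.
These functions are nonincreasing. The subroutine can evaluate them, because
\[
\varphi(x)=T_\theta\bigl(x,(x+d_\theta^+)\wedge\max J_\theta\bigr),\qquad
\psi(y)=T_\theta\bigl((y-d_\theta^-)\wedge\max I_\theta,y\bigr).
\]
By~\eqref{eq_T},
\begin{equation}\label{eq_sand}
\varphi(x)\vee\psi(y)\le T_\theta(x,y)\le\varphi(x)+\psi(y).
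\end{equation}
Any two profiles $F_x,F_{x'}$ are pointwise comparable, and so are $B_y,B_{y'}$.
Thus, for two transitions of finite time, \eqref{eq_T} also gives
\begin{equation}\label{eq_diff}
|T_\theta(x,y)-T_\theta(x',y')|\le|\varphi(x)-\varphi(x')|+|\psi(y)-\psi(y')|.
\end{equation}

We split the integers of $I_\theta$ at which $\varphi$ is finite into blocks on
which $\varphi$ varies by a factor of at most $1+\eta$. Let $\beta=1+\eta/4$, and
let $\tilde\varphi\in[\varphi,\beta\varphi]$ be the estimate of the subroutine.
Take the largest integer $x_0$ not yet assigned to a block, and stop if there is
none or if $\varphi(x_0)=+\infty$. By bisection, find $x_1\le x_0$ such that
$\tilde\varphi(x_1)\le\beta^2\tilde\varphi(x_0)$ and either $x_1=\min I_\theta$ or
$x_1-1$ violates this inequality. The next block is $[x_1,x_0]$. We have
$\varphi(x_1)\le\beta^3\varphi(x_0)\le(1+\eta)\varphi(x_0)$. If
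$x_1>\min I_\theta$, we also have $\varphi(x_1-1)>\beta\varphi(x_0)$. So there are
$O(\eta^{-1}\log U)$ blocks. We split $J_\theta$ in the same way, using $\psi$.

For each pair of blocks $I',J'$ such that $I'\times J'$ contains a transition
$(x',y')$, create a copy $e$ of $\theta$ with $I_e=I'$ and $J_e=J'$. Let $c_e$ be
$1+2\eta$ times an estimate of $T_\theta(x',y')$ with accuracy $\eta$.
By~\eqref{eq_sand}, the transitions of the copies are exactly the integer
transitions of $\theta$ with finite time. By~\eqref{eq_sand} and~\eqref{eq_diff},
the times of two transitions of one copy differ by a factor of at most $1+2\eta$.
Therefore every transition $(x,y)$ of $e$ satisfies
\[
T_\theta(x,y)\le c_e\le(1+2\eta)^2(1+\eta)T_\theta(x,y)\le(1+\eta)^5T_\theta(x,y).
\]
Both claims follow.
\end{proof}

\subsection{A small set of speeds meets all reachable intervals}
A finite set $\Gamma\subset\mathbb Z$ is \emph{piercing} if, for every path $p$
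starting from $s$, including the empty one, $\Pi_p(W_s)$ is empty or meets
$\Gamma$. The following property is the only one for which the drift number
matters.

\begin{prpstn}\label{prop_pierce}
Suppose that $0\in D_e^{[\kappa]}$ for every arc $e$. Let $\Lambda$ be the set of
endpoints of $W_s$ and of all $I_e,J_e$, and let $\Lambda\subseteq[-Z,Z]$ with
$Z\ge2$. Then there is a piercing set of size $O(|\Lambda|(\kappa+1)\log Z)$,
which can be listed in time polynomial in this bound.
\end{prpstn}
\begin{proof}
Call a nonempty interval $X$ \emph{tethered} if $X^{[\kappa]}$ meets $\Lambda$.
The interval $W_s$ is tethered. If $X$ is tethered, so is $X+D_e$, since
$(X+D_e)^{[\kappa]}\supseteq X^{[\kappa]}$ by~\eqref{eq_dil}. The intersection of
a tethered interval with $I_e$ or $J_e$ is empty, or is unchanged, or has an
endpoint in $\Lambda$. By induction, every nonempty $\Pi_p(W_s)$ is tethered. It
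also lies in $[-Z,Z]$.

If $\kappa=0$, take $\Gamma=\Lambda$. Otherwise, define $k_0=0$ and
$k_{i+1}=k_i+\lfloor k_i/\kappa\rfloor+1$, up to the first term that is at least
$2Z$. Since $k_1=1$ and $k_{i+1}\ge(1+1/\kappa)k_i$, there are $O(\kappa\log Z)$
terms. Let $\Gamma$ consist of the numbers $a\pm k_i$ with $a\in\Lambda$.

Let $X\subseteq[-Z,Z]$ be tethered, and take $a\in\Lambda\cap X^{[\kappa]}$. If
$a\in X$, we are done. Otherwise, by symmetry, assume that $X=[a+t,a+t']$ with
$t\ge1$. Then $t\le\kappa(t'-t)$. For the last index $i$ with $k_i<t$,
\[
t\le k_{i+1}\le t+t/\kappa\le t',
\]
so that $a+k_{i+1}\in X$.
\end{proof}

An optimal run need not take its values in $\Gamma$. What we use is that
intervals with a common point can be replaced by their union, which is again an
interval.

\section{An approximation algorithm for interval systems}\label{sec_alg}
Fix an interval system, a piercing set $\Gamma$, and $\eta\le1/20$ such that
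$1/\eta$ is a positive integer. In this section, ``polynomial'' means polynomial
in the size of the system and of the given budget, in $|\Gamma|$ and in $1/\eta$.

\subsection{Labels and links}
An \emph{address} is a pair $q=(v,\gamma)\in\Vbb\times\Gamma$. A \emph{labeling}
$L$ assigns to each address either the empty set or an interval
$L(q)=[L^-(q),L^+(q)]$ that contains $\gamma$. It \emph{covers} the states $(v,x)$
such that $x\in L(v,\gamma)$ for some $\gamma$.

For each arc $e$ from $u$ to $v$ and all $\gamma,\gamma'\in\Gamma$, there is a
\emph{link} with tail $q=(u,\gamma)$ and head $q'=(v,\gamma')$. It inherits the
data of $e$. With respect to $L$, the link is
\begin{itemize}
\item \emph{open}, if $\gamma'\in\Pi_e(L(q))$;
\item \emph{rising}, if it is open, $L(q')\ne\emptyset$ and $L^+(q')<z_e^+$;
\item \emph{falling}, if it is open, $L(q')\ne\emptyset$ and $L^-(q')>z_e^-$.
\end{itemize}

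For each address, consider the statement that its label is nonempty. For each
link, consider three statements: that it is open, that the label of its head has
an element $\ge z_e^+$, and that this label has an element $\le z_e^-$. The
\emph{status} of $L$ is the set of these statements that are true. There are
\[
S=|\Vbb||\Gamma|+3|\Ebb'||\Gamma|^2
\]
statements, and a true one remains true when labels grow. Hence the status of a
growing labeling changes at most $S$ times.

\subsection{Advancing the labels}
While the status is constant, upper endpoints grow by sums of the numbers $d_e^+$
along rising links, and lower endpoints behave symmetrically. Such sums can be
optimized even over exponentially long paths.

\begin{prpstn}\label{prop_double}
Consider a directed graph whose arcs have positive rational costs and integer
gains of either sign.
\begin{itemize}
\item[i)] Given a rational $\delta>0$, one can compute in polynomial time a
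collection of compressed paths, each of cost at most $(1+\eta)\delta$, with this
property: for every path of cost at most $\delta$, the collection contains a path
with the same ends and at least the same total gain.
\item[ii)] Let each arc also have an integer threshold. Given an integer $y$ and a
compressed path with gains $g_1,g_2,\ldots$ and thresholds $b_1,b_2,\ldots$, one
can find in polynomial time the first $j$ with $y+g_1+\cdots+g_j\ge b_j$, if any,
and split the path there into two compressed paths.
\end{itemize}
\end{prpstn}
\begin{proof}
See Appendix~\ref{app_double}.
\end{proof}

Along a path of links, we write $q_i=(v_i,\gamma_i)$ for the visited addresses,
and $e_i,d_i^\pm,z_i^\pm$ for the data of the link from $q_{i-1}$ to $q_i$.

\begin{lgrthm}[$L'=\Adv(L,\delta)$]\label{alg_adv}
Start from $L'=L$. Open, rising and falling links are those of $L$.
\begin{itemize}
\item[1)] [single links] For every open link from $q$ to $q'$ of cost at most
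$\delta$, add $\Pi_e(L(q))$ to $L'(q')$.
\item[2)] [upper endpoints] Apply Proposition~\ref{prop_double}~i) to the graph of
rising links, with gains $d_e^+$. For every returned path $q_0,\ldots,q_r$ with
$r\ge1$, set
\[
y_i=L^+(q_0)+d_1^++\cdots+d_i^+ .
\]
Let $j\ge1$ be the first index with $y_j\ge z_j^+$, or $j=r$ if there is none. Add
to $L'(q_j)$ all integers $x$ with $L^+(q_j)<x\le y_j\wedge z_j^+$.
\item[3)] [lower endpoints] Perform the mirror image of step 2), obtained by
negating all values. It uses the falling links, with gains $-d_e^-$.
\end{itemize}
\end{lgrthm}

The result is a labeling, and it is computed in polynomial time by
Proposition~\ref{prop_double}. A path found in step 2) need not carry a run with
values $y_i$, since these may fall below the minimum speeds. The next proof shows
that a suitable suffix always reaches the added state.

\begin{prpstn}\label{prop_sound}
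Every state covered by $L'=\Adv(L,\delta)$ is reached from a state covered by $L$
by a run of cost at most $(1+\eta)\delta$. Such a run can be found, in compressed
form, in polynomial time.
\end{prpstn}
\begin{proof}
This is clear for the states covered by $L$ and for those added in step~1). By
symmetry, it remains to consider an integer $x$ added to $L'(q_j)$ in step~2).

Define $x_j=x$ and, going backwards, $x_{i-1}=x_i-d_i^+$. Then $x_i\le y_i$ for
all $i\le j$. By the choice of $j$ and $x$,
\begin{equation}\label{eq_cap}
x_i\le z_i^+\qquad(1\le i\le j).
\end{equation}
Since $x_0\le L^+(q_0)$ and $x_j>L^+(q_j)$, there is a last index $k<j$ with
$x_k\le L^+(q_k)$. Thus $x_i>L^+(q_i)\ge\gamma_i$ for $k<i\le j$.

The link from $q_k$ to $q_{k+1}$ is open, so the interval $\Pi_{e_{k+1}}(L(q_k))$
contains $\gamma_{k+1}<x_{k+1}$. By~\eqref{eq_ends} and~\eqref{eq_cap}, its upper
endpoint is at least $x_{k+1}$. Hence $x_{k+1}$ is reached through $e_{k+1}$ from
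some element of $L(q_k)$.

For $k+1<i\le j$, we check that $(x_{i-1},x_i)$ is a transition of $e_i$. Its
increment is $d_i^+$. Inequality~\eqref{eq_cap} gives $x_{i-1}\le\max I_{e_i}$ and
$x_i\le\max J_{e_i}$. Since the link is open, $L(q_{i-1})$ meets $I_{e_i}$ and
$\gamma_i\in J_{e_i}$. Therefore
\[
x_{i-1}>L^+(q_{i-1})\ge\min I_{e_i},\qquad x_i>\gamma_i\ge\min J_{e_i}.
\]

We obtain a run on $e_{k+1}\cdots e_j$, of cost at most $(1+\eta)\delta$. To find
$k$, apply Proposition~\ref{prop_double}~ii) to the first $j$ links in reverse
order, with $y=-x$ and with threshold $-L^+(q)$ on a link with tail $q$. The run
is described by its first transition and by a compressed path along which every
increment is maximal.
\end{proof}

Conversely, if the status does not change, $\Adv$ misses nothing.

\begin{prpstn}\label{prop_complete}
Suppose that $L$ and $L'=\Adv(L,\delta)$ have the same status. Let
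$q_0,\ldots,q_r$ be a path of links of cost at most $\delta$. Let
$X_0\subseteq L(q_0)$ be a nonempty interval, and suppose that
$X_i=\Pi_{e_i}(X_{i-1})$ contains $\gamma_i$ for $1\le i\le r$. Then
$X_r\subseteq L'(q_r)$.
\end{prpstn}
\begin{proof}
We prove $X_j\subseteq L'(q_j)$ by induction on $j$. The case $j=0$ is given.
Assume the inclusion for all indices smaller than $j$. Then each of the first $j$
links is open for $L'$, and hence for $L$. By step~1), the heads of these links
have nonempty labels in $L'$, and hence in $L$.

Let $k\le j$ be the last index with $\max X_k\le L^+(q_k)$. If $k=j$, then
$\max X_j\le\max L'(q_j)$. Otherwise, \eqref{eq_ends} gives
\[
L^+(q_i)<\max X_i\le z_i^+\qquad(k<i\le j),
\]
so the links from $q_k$ to $q_j$ are all rising. Step~2) therefore considers a
path from $q_k$ to $q_j$ with gain $g\ge d_{k+1}^++\cdots+d_j^+$. Moreover,
by~\eqref{eq_ends},
\[
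L^+(q_j)<\max X_j\le L^+(q_k)+g,
\]
which shows that this path is not empty. None of its links reaches its threshold
$z^+$. Indeed, at the first such link, step~2) would extend the label of the head
to $z^+$, and this would change the status because the link is rising. So step~2)
uses the whole path, and
$\max L'(q_j)\ge L^+(q_k)+g\ge\max X_j$.

The mirror argument gives $\min L'(q_j)\le\min X_j$.
\end{proof}

\subsection{The algorithm}
We divide a cost budget $C>0$ into short rounds. When $\Adv$ changes the status,
we accept its result without advancing the clock. This happens at most $S$ times,
so the uncounted cost is small. Set
\[
K=\frac2\eta,\qquad \tau=\frac{\eta C}{KS+1},\qquad R=(1+2\eta)\frac C\tau+1 .
\]
Both $K$ and $R$ are polynomially bounded integers.

\begin{lgrthm}[Search with budget $C$]\label{alg_main}
\hfill
\begin{itemize}
\item[1)] [initialization] Set $L(s,\gamma)=W_s$ for $\gamma\in\Gamma\cap W_s$,
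leave all other labels empty, and set $i=0$.
\item[2)] [arrival] Add the intervals scheduled for round $i$ to the labels of
their addresses. If $L$ covers a state in $\{f\}\times W_f$, stop with success.
\item[3)] [stabilization] Compute $L_k=\Adv(L,k\tau)$ for $k=1,\ldots,K$. If the
status of some $L_k$ differs from that of $L$, replace $L$ with one such $L_k$ and
repeat this step.
\item[4)] [expansion] For each $k$, schedule the labels of $L_k$ for round $i+k$.
For each open link from $q$ to $q'$, schedule $\Pi_e(L(q))$ at address $q'$ for
round $i+\lceil c_e/\tau\rceil$.
\item[5)] [loop] If $i<R$, increase $i$ by one and go to 2). Otherwise, stop with
failure.
\end{itemize}
\end{lgrthm}

\begin{prpstn}\label{prop_gap}
Algorithm~\ref{alg_main} runs in polynomial time and has the following properties.
\begin{itemize}
\item[i)] If it succeeds, a solution of cost at most $(1+\eta)^4C$ can be
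recovered, in compressed form, in polynomial time.
\item[ii)] If some solution has cost at most $C$, it succeeds.
\end{itemize}
\end{prpstn}
\begin{proof}
Labels only grow, so step~3) makes at most $S$ replacements over all rounds. There
are at most $K(R+1+S)$ calls to $\Adv$, which gives the running time.

i) Let $\sigma$ be the number of replacements made so far. We claim that, in round
$i$, every covered state is reached from $\{s\}\times W_s$ at cost at most
\[
(1+\eta)\tau(i+K\sigma).
\]
This holds initially. A state scheduled with a delay of $k$ rounds is reached from
an already covered state at additional cost at most $(1+\eta)k\tau$. This follows
from Proposition~\ref{prop_sound} for the labels of $L_k$, and is immediate for
single links. A replacement adds a cost of at most $(1+\eta)K\tau$ and increases
$\sigma$ by one. The claim follows. At termination, the bound is at most
\[
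(1+\eta)\tau(R+KS)=(1+\eta)(1+3\eta)C\le(1+\eta)^4C .
\]

To recover the run, store all versions of $L$ and all computations made from them.
Starting from the final state, find the operation that first covered it.
Proposition~\ref{prop_sound}, or a single transition, leads back to a state
covered by an earlier version. After at most $R+S$ such steps we arrive in
$\{s\}\times W_s$, and we concatenate the pieces. Within each piece, the
increments after the first one are all maximal or all minimal. So the value at any
position is obtained from a prefix sum in a compressed path.

ii) Let $e_1\cdots e_r$ be the path of a solution of cost at most $C$, with nodes
$v_0,\ldots,v_r$. Put $X_0=W_s$ and $X_j=\Pi_{e_j}(X_{j-1})$. These intervals are
nonempty and $X_r$ meets $W_f$. Since $\Gamma$ is piercing, we can choose
$\gamma_j\in X_j\cap\Gamma$. Let $q_j=(v_j,\gamma_j)$.

Call an arc \emph{long} if its cost exceeds $\tau/\eta$. Cut the path into pieces
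as follows. Each long arc is a piece. Each maximal stretch of the other arcs is
cut greedily into pieces with cost in $(\tau/\eta,2\tau/\eta]$, and at most one
cheaper remainder. At most $\eta C/\tau$ pieces cost more than $\tau/\eta$, and
there are at most $\eta C/\tau+1$ remainders. Assign to a piece of cost $c$ the
delay $\lceil c/\tau\rceil$. The delays add up to at most
$C/\tau+2\eta C/\tau+1=R$.

Suppose that the algorithm does not succeed earlier. We claim that, if a piece
ends at position $j$ and the delays up to it add up to $i$, then
$X_j\subseteq L(q_j)$ after step~2) of round $i$. This holds for $j=i=0$, and the
inclusion is preserved by step~3). If the next piece is a long arc, its link is
open, and step~4) schedules a superset of $X_{j+1}$ with the required delay.
Otherwise, the next piece has a delay $k\le K$. At the end of step~3), $L_k$ and
$L$ have the same status. By Proposition~\ref{prop_complete}, the interval at the
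end of the piece is contained in the corresponding label of $L_k$, which is
scheduled for round $i+k$. This proves the claim. Hence $X_r\subseteq L(q_r)$ by
round $R$, and the algorithm succeeds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
By Proposition~\ref{prop_rational}, whose transformation does not increase the
drift number, we may suppose that Assumption~\ref{ass_data} holds. Let
$\eta=1/\lceil20/\varepsilon\rceil$ and build the interval system of
Proposition~\ref{prop_system}.

Conditions~\eqref{eq_h} are difference constraints with integer bounds. Running
the Bellman--Ford algorithm for $\kappa=0,1,2,\ldots$, we find the drift number
and an integer solution $h$ with $|h|\le|\Vbb|(2\kappa+1)U$. Replace each state
$(v,x)$ by $(v,x+h(v))$. For an arc from $u$ to $v$, this shifts $I_e$, $J_e$ and
$D_e$ by $h(u)$, $h(v)$ and $h(v)-h(u)$, respectively. It also shifts $W_s$ and
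$W_f$. Runs and costs are preserved, and now $0\in D_e^{[\kappa]}$ for every arc.
Proposition~\ref{prop_pierce} gives a piercing set whose size is polynomial in the
input size, $\kappa$ and $1/\eta$.

Run Algorithm~\ref{alg_main} with $C=(1+\eta)^j/U$ for $j=0,1,\ldots$, up to the
first value that is at least $2|\Vbb|U(U+1)$, and stop at the first success. By
Propositions~\ref{prop_system} and~\ref{prop_gap}, there is a success if and only
if the instance is feasible. Every solution costs at least $1/U$, so the first
success has $C\le(1+\eta)^6\OPT$. After undoing the shift, we obtain a solution of
G-BASP with travel time at most
\[
(1+\eta)^{10}\OPT\le e^{\varepsilon/2}\OPT\le(1+\varepsilon)\OPT.\qedhere
\]
\end{proof}

\begin{rmrk}
The hardness in Theorem~\ref{thm_dich} disappears if a small tolerance is allowed
on accelerations. Given any rational instance and a rational $\rho\in(0,1]$, widen
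each acceleration interval to
$[\alpha^--\rho|\alpha^-|,\alpha^++\rho|\alpha^+|]$. The drift number becomes at
most $\lceil1/\rho\rceil$. If the original instance is feasible, we find a
solution of the widened one with travel time at most $1+\varepsilon$ times the
original optimum. This takes time polynomial in the input size, $1/\rho$ and
$1/\varepsilon$. Speed bounds and boundary conditions are still met exactly.
\end{rmrk}

\section{Conclusions}
For piecewise constant rational data, BASP admits an FPTAS that respects minimum
speeds and boundary conditions exactly. The scheme extends to forced accelerations
at a cost polynomial in the drift number. For a fixed finite list of acceleration
intervals, it applies in every case in which feasibility is not shown to be
NP-hard by Theorem~\ref{thm_dich}. The degree of the polynomial is high, and we
make no claim about practical performance. Acceleration bounds that depend on the
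speed, such as those due to aerodynamic drag, are not covered.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop_arc}}\label{app_arc}
Let $A^\pm(\lambda)=\int_0^\lambda\alpha^\pm$. The acceleration constraints say
that $w-A^+$ is nonincreasing and $w-A^-$ is nondecreasing. These properties are
preserved by convex combinations and by suprema and infima of bounded families.
The same holds for the speed constraints. Hence $I_\theta$ and $J_\theta$ are
compact intervals, and $F_x$, $B_y$ exist.

Conditions~\eqref{eq_trans} are clearly necessary. Conversely, assume that they
hold. Take a profile $w_1$ starting at $x$ and a profile $w_2$ ending at $y$.
Choose $t\in[0,1]$ such that $w_3=x+tA^-+(1-t)A^+$ ends at $y$. The pointwise
median of $w_1,w_2,w_3$ is formed by minima and maxima, so it satisfies the
acceleration constraints. It lies between $w_1$ and $w_2$, so it satisfies the
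speed constraints. It starts at $x$ and ends at $y$. This proves~i).

If $x\le x'$, then $F_x\vee F_{x'}$ is a profile starting at $x'$, so
$F_x\le F_{x'}$. The same argument applies to $B_y$. For a transition $(x,y)$, the
profile $F_x\wedge B_y$ dominates every profile from $x$ to $y$. Since one exists,
$F_x\wedge B_y$ itself starts at $x$ and ends at $y$. This
gives~\eqref{eq_T}.\qed

\subsection{Proof of Proposition~\ref{prop_rational}}\label{app_rational}
Let $N$ be a common denominator of all $\mu^\pm$, all $\ell\alpha^\pm$ and the
endpoints of $W_s,W_f$. Multiplying squared speeds and acceleration bounds by
$N^2$ makes these numbers integers and divides all times by $N$.

On an arc, let $M=[\mu^-,\mu^+]$. By linear interpolation, a profile from $x$ to
$y$ exists exactly when $x,y\in M$ and $y-x\in D_\theta$. Thus
$I_\theta=M\cap(M-D_\theta)$ and $J_\theta=M\cap(M+D_\theta)$. The fastest profile
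is
\[
(x+\alpha^+\lambda)\wedge\bigl(y-\alpha^-(\ell-\lambda)\bigr)\wedge\mu^+ ,
\]
where the last term is redundant if $0\notin[\alpha^-,\alpha^+]$. It has at most
three affine pieces, with rational data. A piece of length $l$ with end values
$a,b$ takes time $2l/(\sqrt a+\sqrt b)$, which can be approximated as required.

It remains to bound the finite times of integer transitions. They are at least
$\ell/\sqrt{\mu^+}$. If $x+y\ge1$, linear interpolation takes time at most
$2\ell$. If $x=y=0$, the time is finite exactly when $\alpha^-<0<\alpha^+$ and
$\mu^+>0$. By integrality, the fastest profile is then at least
$(\lambda\wedge(\ell-\lambda))/\ell$, and its time is at most $3\ell$. Hence a
suitable $U$ with polynomially many bits can be computed.\qed

\subsection{Proof of Proposition~\ref{prop_double}}\label{app_double}
i) If there are no arcs, return the empty paths. Otherwise, let $c_0$ be the least
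arc cost, and let $d\ge1$ be the least integer with $2^dc_0\ge\delta$. A path of
cost at most $\delta$ has at most $2^d$ arcs. Set $\beta=1+\eta/(2d+2)$, so that
$\beta^{d+1}\le1+\eta$. Call \emph{budgets} the number $0$ and the numbers
$c_0\beta^i\le(1+\eta)\delta$ with $i\ge0$. There are $O(d^2/\eta)$ budgets.

For nodes $u,v$ and a budget $t$, let $P_0(u,v,t)$ be a path of largest gain among
those from $u$ to $v$ with at most one arc and cost at most $t$. Let
$P_{j+1}(u,v,t)$ be a path of largest gain among the concatenations
\[
P_j(u,u',t_1)\,P_j(u',v,t_2),
\]
where $u'$ is a node and $t_1,t_2$ are budgets with $t_1+t_2\le t$. An entry is
undefined if it has no candidate. Each entry is stored as one definition, and its
cost is at most its budget.

Consider a path from $u$ to $v$ with at most $2^j$ arcs and cost $c\le\delta$,
where $j\le d$. We claim that some entry $P_j(u,v,t)$ with $t\le\beta^{j+1}c$ has
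at least its gain. For $j=0$, round $c$ up to a budget. For the inductive step,
split the path into two parts of at most $2^{j-1}$ arcs, apply the claim to both,
and round the sum of the two budgets up. Each rounding costs a factor of at most
$\beta$ and leaves $0$ unchanged. Hence the entries $P_d(u,v,t)$ form the required
collection.

ii) For each definition, compute its total gain. Also compute the maximum, over
its nonempty prefixes, of the gain of the prefix minus the threshold of its last
arc. Both numbers are obtained from those of the two factors. Given $y$, they tell
us whether the required index exists and whether it lies in the left factor. If it
lies in the right factor, add the gain of the left one to $y$. Descending in this
way, we find the index. The factors passed on the left and on the right, together
with the arc reached, give the two parts of the path.\qed

\subsection{Proof of Theorem~\ref{thm_dich} ii) and iii)}\label{app_dich}
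ii) Let $\{\alpha\}\in\mathcal A$ with $\alpha\ne0$. Take an instance of Subset Sum
with positive integers $a_1,\ldots,a_n$ and target $t$. Use nodes $0,\ldots,n$,
with $s=0$ and $f=n$. Join $i-1$ to $i$ by two arcs of lengths $1/|\alpha|$ and
$(1+a_i)/|\alpha|$. On all arcs, impose $w'=\alpha$ and $1\le w\le1+n+t$. Let the
initial and final values be $1$ and $1+n+t$, in reverse order if $\alpha<0$. A
path is feasible exactly when the numbers $a_i$ of its longer arcs add up to $t$.

iii) We use the following result of~\cite{FJ}. Consider a directed graph with
integer arc weights, a bound $b$, and two pairs consisting of a node and a value in
$[0,b]$, all numbers being in binary. It is PSPACE-complete to decide whether the
first pair leads to the second when each arc adds its weight to the value, which
must remain in $[0,b]$. (The automata of~\cite{FJ} may also test whether the value
lies in an interval $[g_1,g_2]$. This is simulated by the weights $-g_1$, $g_1$,
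$b-g_2$, $g_2-b$.)

Double all weights and values, and use the bound $2b+1$. Replace each arc of weight
zero by two consecutive arcs of weights $1$ and $-1$. Values at the original nodes
are even, so the answer does not change. Let $\{\alpha\},\{-\alpha'\}\in\mathcal A$
with $\alpha,\alpha'>0$. An arc of weight $a>0$ gets length $a/\alpha$ and
$w'=\alpha$. An arc of weight $a<0$ gets length $|a|/\alpha'$ and $w'=-\alpha'$.
Impose $1\le w\le2b+2$ everywhere, and represent a value $x$ by $w=x+1$. Feasible
paths then correspond to valid computations.

For membership in PSPACE, recall from the proof of Proposition~\ref{prop_system}
that integer node values suffice. A solution can be guessed one transition at a
time in polynomial space, and Savitch's theorem applies.\qed

\subsection{Proof of Proposition~\ref{prop_lower}}\label{app_lower}
i) Under SETH, for every $\delta'>0$ there is $\delta''>0$ such that Subset Sum
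with $n$ numbers and target $t$ cannot be solved in time
$O(t^{1-\delta'}2^{\delta''n})$~\cite{ABHS}. Take the instance of
Appendix~\ref{app_dich}~ii) with $\alpha=1$, and widen the acceleration interval to
$[1,1+1/(n+t)]$. By Example~\ref{ex_drift}~iii), $\kappa\le n+t$. A path of integer
length $l$ is feasible if and only if
\[
l\le n+t\le l+\frac{l}{n+t},
\]
that is, if and only if $l=n+t$. An algorithm with the excluded running time would
therefore solve Subset Sum in time $t^{1-\delta}\operatorname{poly}(n,\log t)$.
This contradicts the quoted result with $\delta'=\delta/2$.

ii) Let $k$ be given by the hypothesis, and take a directed graph with $m$ arcs and
no isolated nodes. Following~\cite{AYZ}, color its nodes at random with the
residues modulo $k$, and keep only the arcs that increase the color by one. A given
cycle of $k$ arcs survives with probability at least $k^{-k}$. Every remaining
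closed path of $k$ arcs is a cycle.

Number the nodes of color $0$ as $1,\ldots,r$. Split each of them into a start
copy, with the outgoing arcs, and an end copy, with the incoming arcs. Add an arc
from $s$ to the start copy of $i$ and an arc from the end copy of $i$ to $f$, both
with $\mu^-=\mu^+=i(k+1)$. For all other speed bounds, and for $W_s$ and $W_f$,
use $[1,r(k+1)]$. All arcs have unit length and $\alpha^\pm=\pm1$.

The resulting graph is acyclic and has $O(m)$ arcs. A path from $s$ to $f$ has $k$
inner arcs, along which $w$ changes by at most $k$. So it is feasible exactly when
its start copy and its end copy come from the same node. A constant number of
colorings and feasibility tests would thus detect a cycle of $k$ arcs, with
probability at least $2/3$, in time $O(m^{2-\delta})$.\qed

\end{document}
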